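# SECOND-ORDER COMPLEXITY UNDER BOUNDED-SPAN ACCESS IS ALMOST EVERYWHERE AT MOST $(\log b)^{3+o(1)}$

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

On a finite access graph, a rank calculation separates logarithmic from square-root excess in sequential testing. Hidden Markov sources, restless arms and infinite access graphs have no such finite description. We give a second-order theory that covers them. We assume finitely many hypotheses, countable states and actions, bounded log-likelihood increments, positive pairwise information rates, and *bounded span*: the starting state changes the best expected weighted evidence by a bounded amount. No policy is assumed to mix.

Let $b\theta$ be the vector of evidence thresholds and $b\Phi(\theta)$ its first-order cost. The optimal excess is always $O(\sqrt b)$. It is $o(\sqrt b)$ wherever $\Phi$ is differentiable, and $\Theta(\sqrt b)$ at a kink with nondegenerate noise. Our main result is that in every such model, for Lebesgue-almost every $\theta$, the excess is
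$$O\big((\log b)^3(\log\log b)^5\big).$$
The exponent three is optimal: a model with three hypotheses has excess $\Omega((\log b)^3)$ on an open cone of directions. When the assumptions hold under every hypothesis, one test attains the upper bounds under all of them. The proof controls the fluctuations of optimal policies through convex geometry alone.

## 1 INTRODUCTION

A sequential test must collect evidence against every alternative. The evidence arrives unevenly, and the tester has to make up whichever shortfall chance produces. The cost of doing so is the first correction to Chernoff's (1959) sample size.

Anonymous (2026) studied this cost when experiments are the edges of a finite directed graph. Given a full-support dual optimum and a strongly connected critical graph, the excess at threshold $b$ is $O(\log b)$ if the critical circulations span all relative directions. It is $\Theta(\sqrt b)$ if they miss a noisy direction.

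The underlying question is broader: when can feedback remove the square-root cost in a system with memory? Outside finite graphs the rank test does not answer it. An infinite system can have critical rank zero, nondegenerate noise and excess $o(\sqrt b)$ (Section 6.1). There is also a probabilistic obstacle. When transitions are random and states are infinite, an optimal policy can carry correlations on every time scale, so we cannot presume that its evidence fluctuates diffusively.

Optimality itself limits these correlations. Suppose a policy is optimal for one weighting of the alternatives, and its evidence has a large predictable drift in some direction. Then the same policy would beat the optimum for a nearby weighting. We turn this observation into a concentration inequality. We then show that the geometric condition it needs holds at almost every point of an arbitrary convex function.

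**Contributions.** All results use assumptions (A1)–(A3) of Section 2.

First, we locate the square-root regime (Theorem 5). The excess is at most $O(\sqrt b)$, and it is $o(\sqrt b)$ if the optimal multiplier is unique. Two optimal multipliers with a noisy difference force $\Theta(\sqrt b)$. In the setting of Anonymous (2026), uniqueness is exactly the rank condition.

Second, for almost every threshold direction the excess is at most $(\log b)^{3+o(1)}$ (Theorem 6). This needs no smoothness, margin, full-support or variance condition. A finite-$b$ version has constants independent of the numbers of states and actions. For equal thresholds, the asymptotic bound holds after adding almost any independent side channel (Corollary 7).

Third, the exponent three cannot be lowered (Theorem 8). Each of $\log b$ time scales can add to the amplitude of the noise, giving a variance rate of order $(\log b)^2$. The tester pays this rate once for each of $\log b$ halvings of the remaining evidence.

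**Relation to prior work.** For finitely many repeatable experiments, second-order theory goes back to Keener (1984) and Lalley & Lorden (1986). Peng & Cheng (2026) find intermediate powers of $b$ in that setting when multipliers are not unique and noise is degenerate. For controlled Markov observations, Nitinawarat & Veeravalli (2015) prove first-order optimality. Karthik et al. (2024) do so for restless arms with unknown parameters, after capping delays to make the state space finite. We know of no earlier second-order result for controlled hidden Markov models.

In resource allocation with independent requests, curvature of the first-order value produces logarithmic regret (Lueker, 1998), and gaps produce powers (Besbes et al., 2022). The cost per halving in our bounds is of that kind. The other two logarithms come from memory.

The proofs borrow several standard devices. The covering argument uses Macbeath regions (Ewald et al., 1970; Bárány & Larman, 1988). The dyadic martingale decomposition follows Peligrad et al. (2007). The restoring step combines Blackwell's (1956) rule with Hajek's (1982) drift estimate.

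## 2 Problem Setup and First-Order Benchmark

### 2.1 Sequential identification with arbitrary state

There are $r+1$ hypotheses, with $r\ge2$. The system has a countable set of observed states, each with a nonempty countable menu of actions. An action yields an observation whose law depends on the hypothesis, the state and the action. The next state is a function of the state, action and observation. This includes random transitions, since the observation may contain the next state. It includes hidden-state models, since the state may be the whole history.

Policies are causal and may randomize. Their filtration is $(\mathcal F_t)$. Fix a true hypothesis $i$, under which all expectations are taken. Let $X_t\in\mathbb R^r$ be the one-step log-likelihood ratios of $i$ against its alternatives, and let $S_t=\sum_{k\le t}X_k$. Each coordinate of $X_t$ has nonnegative conditional mean. For $x\in\mathbb R^r$, $\lambda\in\mathbb R_+^r$ and an initial state $z$, define
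$$T_x=\inf\{t\ge 0:S_t\ge x\},\qquad V(x,z)=\inf_\pi\mathbb E_z^\pi T_x,\qquad v_n(\lambda,z)=\sup_\pi\mathbb E_z^\pi[\lambda\cdot S_n].$$
Vector inequalities are coordinatewise.

**Standing assumptions.**

- **(A1)** $|X_t^j|\le L$ for all $t,j$.
- **(A2)** $|v_n(\lambda,z)-v_n(\lambda,z')|\le K|\lambda|_1$ for all $n,z,z'$ and $\lambda\ge0$.
- **(A3)** $\liminf_n v_n(\mathbf e_j,z)/n\ge\gamma>0$ for every alternative $j$.

Threshold directions $\theta$ lie in a fixed compact box $U\subset(0,\infty)^r$. Unless stated otherwise, constants $c,C>0$ depend only on $r,L,K,\gamma,U$.

**Proposition 1.** *Assumptions (A1) and (A2) hold in each of the following cases.*

1. *The increments are bounded, and every state can be reached from every other in uniformly bounded expected time.*
2. *The model is a controlled hidden Markov chain with finitely many hidden states, actions and symbols. All transition probabilities are positive, and the set of symbols that an action can produce is the same under every hypothesis.*

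The first case contains every strongly connected finite access graph with bounded increments. The second contains finite-state restless arms with positive transition matrices, with no cap on delays.

### 2.2 The first-order value

The *$\lambda$-greedy policy with horizon $m$* chooses, at time $t$, the first action in a fixed enumeration that comes within $1/m$ of the supremum in the Bellman recursion for $v_{m-t}(\lambda,\cdot)$. Put
$$\alpha(\lambda)=\lim_n\frac{v_n(\lambda,z)}n,\qquad \Lambda=\{\lambda\ge0:\alpha(\lambda)\le1\},\qquad \Phi(x)=\max_{\lambda\in\Lambda}\lambda\cdot x .$$
A *potential* for $\lambda$ is a bounded function $h$ on states whose slack is nonnegative:
$$\Delta(z,a):=\alpha(\lambda)+h(z)-\mathbb E[\lambda\cdot X+h(Z')\mid z,a]\ge0 .$$

**Lemma 2.** *The limit $\alpha$ exists and does not depend on $z$. It is monotone and sublinear, and $\gamma|\lambda|_\infty\le\alpha(\lambda)\le L|\lambda|_1$. Every $\lambda\ge0$ has a potential bounded by $K|\lambda|_1$.*

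*For stopping times $\tau_1\le\tau_2\le m$, let*
$$I=\mathbb E[\lambda\cdot(S_{\tau_2}-S_{\tau_1})-\alpha(\lambda)(\tau_2-\tau_1)\mid\mathcal F_{\tau_1}].$$
*Then*
$$I\le C|\lambda|\ \text{ under every policy},\qquad I\ge-C(1+|\lambda|)\ \text{ under the $\lambda$-greedy policy}. \tag{1}$$
*Moreover,*
$$\Phi(x)-C\le V(x,z)\le C(1+\Phi(x)). \tag{2}$$

We study the *excess*
$$\mathcal E(x)=V(x,z)-\Phi(x).$$
All upper bounds on it are uniform in $z$. The usual max–min information rate is $1/\Phi(\mathbf 1)$. The maximizers defining $\Phi(\theta)$ are the *optimal multipliers*. They satisfy $\alpha(\lambda)=1$, and there is exactly one if and only if $\Phi$ is differentiable at $\theta$. Appendix A proves Proposition 1 and Lemma 2.

## 3 The Near-Optimal Dual Structure

### 3.1 Signed multipliers

An optimal multiplier can have zero coordinates. To perturb it in both directions, we let the tester discard evidence by *crediting* an increment $\tilde X_t$ with $-L\mathbf 1\le\tilde X_t\le X_t$. The credited sum $\tilde S_t$ never exceeds $S_t$.

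For $\lambda=\lambda_+-\lambda_-\in\mathbb R^r$, set
$$\alpha(\lambda)=\alpha(\lambda_+)+L|\lambda_-|_1 .$$
The $\lambda$-greedy policy now runs the $\lambda_+$-greedy policy, crediting $-L$ where $\lambda_j<0$ and $X_t^j$ elsewhere. Then (1) holds for $\tilde S$ and all $\lambda\in\mathbb R^r$. The extended $\alpha$ satisfies $\alpha(\lambda)\ge\gamma|\lambda|_\infty$. It is the support function of
$$\mathcal K=\{d\in[-L,L]^r:\Phi(d)\le1\},$$
as Appendix A.3 verifies.

For an optimal multiplier $\lambda^\star$ at $\theta$, define the *dual gap*
$$g(u)=\alpha(\lambda^\star+u)-1,\qquad u\in\theta^\perp .$$
It is convex, Lipschitz and coercive, and $g(0)=0$. It is nonnegative because $\theta/\Phi(\theta)\in\mathcal K$.

### 3.2 At most quadratic growth

The sublevel sets of $g$ can be long, thin and lopsided. We need their shape to change in a controlled way with the level. The next result supplies this for an arbitrary convex function.

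Let $f:\mathbb R^r\to\mathbb R$ be convex and let $\rho>0$. At a point of differentiability $\theta$, write
$$R_\theta(y)=f(\theta+y)-f(\theta)-\nabla f(\theta)\cdot y,\qquad G_\theta(u)=\max_{|y|\le\rho}\{u\cdot y-R_\theta(y)\}.$$

**Proposition 3.** *Let $\Omega\subset\mathbb R^r$ be bounded, $\varepsilon>0$ and $A\ge1$. For all $\theta\in\Omega$ outside a set of measure at most $C/A$,*
$$G_\theta(u)\le\frac{\varepsilon}{At^2}\quad\Longrightarrow\quad G_\theta(tu)\le\varepsilon\qquad(u\in\mathbb R^r,\ |t|\ge1).$$
*Here $C$ depends only on $r,\rho,\Omega$, and not on $f$ or $\varepsilon$.*

Negative $t$ is allowed, so the statement controls asymmetry as well as growth. The proof is in Appendix B.

Take $f=\Phi$ and $\rho$ small. Then $g/C_0\le G_\theta\le C_0g$ on $\theta^\perp$, for a constant $C_0\ge1$ (Appendix A.3). Apply Proposition 3 with $\varepsilon=2^{-k}$, take the least power of two $A$ for which $\theta$ is not exceptional, and multiply it by $C_0$. This defines, for almost every $\theta$, numbers $A_k(\theta)\ge1$ such that
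$$g(u)\le\frac{2^{-k}}{A_kt^2}\quad\Longrightarrow\quad g(tu)\le C_02^{-k}\qquad(u\in\theta^\perp,\ |t|\ge1), \tag{3}$$
$$\operatorname{vol}\{\theta\in U:A_k(\theta)>A\}\le C/A. \tag{4}$$
For $b\ge3$, we summarize these numbers by
$$\sigma=\sigma(b,\theta)=\max_{0\le k\le\log_2b}A_k+\sum_{0\le k\le\log_2b}\sqrt{A_k}\ \ge\ 1+\log_2b. \tag{5}$$

## 4 A Fluctuation Bound for Optimal Policies

Write $\|\xi\|_{\psi_2}=\inf\{a>0:\mathbb Ee^{\xi^2/a^2}\le2\}$.

**Proposition 4.** *Assume (3) and fix $C_1\ge1$. Let $m$ be a power of two with $4C_1\sigma\le m\le b$. Let $u,w\in\theta^\perp$ satisfy $g(u),g(w)\le C_1/m$. Under the $(\lambda^\star+u)$-greedy policy with horizon $m$, from any state,*
$$\|w\cdot\tilde S_m\|_{\psi_2}\le C\sigma,$$
*where $C$ may also depend on $C_0,C_1$.*

Near-optimal multipliers determine the price of an imbalance. The proposition therefore bounds the noise in the units in which it will be charged. Its proof, in Appendix D.1, uses only (A1), (1) and (3).

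## 5 Second-Order Consequences of the Dual Geometry

Let $\lambda\ne\lambda'$ be optimal multipliers at $\theta$, with potentials $h,h'$ and slacks $\Delta,\Delta'$. Put
$$\nu(z,a)=\operatorname{Var}\big((\lambda-\lambda')\cdot X+(h-h')(Z')\mid z,a\big).$$
Call the pair *noisy* if there are $\nu_0>0$ and $K_0$ such that, for every policy and every $n$,
$$\mathbb E\sum_{t=1}^n(\nu+\Delta+\Delta')(Z_{t-1},a_t)\ge\nu_0n-K_0. \tag{6}$$

**Theorem 5 (Kink dichotomy).** *Assume (A1)–(A3), and let $\theta\in(0,\infty)^r$.*

(a) *For every $x$, $-C\le\mathcal E(x)\le C(1+\sqrt{\Phi(x)})$.*

(b) *If $\Phi$ is differentiable at $\theta$, then $\mathcal E(b\theta)=o(\sqrt b)$.*

(c) *If $\theta$ has a noisy pair of optimal multipliers, then $\mathcal E(b\theta)=\Theta(\sqrt b)$.*

**Finite-graph specialization.** Under the hypotheses of Anonymous (2026, Theorem 6), the difference of two optimal multipliers annihilates all critical circulations. Conversely, a missing contrast is a potential difference on the critical edges, so it perturbs a relative-interior dual optimum in both directions. Rank deficiency is thus equivalent to a kink at $\mathbf 1$. Their variance condition makes $\nu+\Delta+\Delta'$ positive in total on every cycle, which gives (6).

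**Theorem 6 (Almost-everywhere law).** *Assume (A1)–(A3), and let $b\ge3$.*

(a) *If (3) holds at $\theta\in U$, then $\mathcal E(b\theta)\le C\sigma^3\log\sigma$.*

(b) *Let $0<\eta<1/2$. For all $\theta\in U$ outside a set of measure at most $\eta$, which may depend on $b$,*
$$\mathcal E(b\theta)\le C\Big(\frac{\log b}{\eta}\Big)^3\log\Big(\frac{\log b}\eta\Big).$$

(c) *For almost every $\theta\in(0,\infty)^r$,*
$$V(b\theta,z)=b\Phi(\theta)+O\big((\log b)^3(\log\log b)^5\big).$$

The direction $\mathbf 1$ may be exceptional in a given model. It ceases to be so after almost any perturbation of the following kind. A *side channel* supplies, at every step, an extra independent observation with law $Q_j$ under hypothesis $j$ and with bounded log-likelihood ratios. Put $\kappa_j=D_{\rm KL}(Q_i\|Q_j)$.

**Corollary 7 (Equal thresholds).** *Every model satisfying (A1)–(A3) has a null set $\mathcal N\subset(0,\infty)^r$ with the following property. If a side channel with $\kappa\in(0,\infty)^r\setminus\mathcal N$ is added, the resulting model has $\mathcal E(b\mathbf 1)=O((\log b)^3(\log\log b)^5)$.*

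**Proof mechanism.** For Theorem 5, the policy follows the centroid of the nearly optimal multipliers until they begin to disagree about the evidence collected. Centrality prevents this from happening too soon.

For Theorem 6, each halving of the remaining evidence is divided into about $\sigma^2\log\sigma$ blocks. A block pushes the imbalance inward by one unit at bounded expected cost, and adds noise of size $\sigma$. The imbalance stays of order $\sigma^2$, and there are $O(\log b)$ halvings. Appendices C and D give the proofs.

## 6 The Exponent Three Is Optimal

### 6.1 An instrument with memory on every scale

Take hypotheses $0,1,2$, with $0$ true. The instrument has a rational setting $q\in[-1,1]$, an age, and registers $W_1,W_2,\dots$. The age and registers start at zero. Put
$$p(q)=\Big(4-\frac{q^2}2+q,\ 4-\frac{q^2}2-q\Big),\qquad \zeta=\frac1{32}\sum_{j\ge1}4^{-j}W_j .$$
There are two kinds of action.

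- **Retune.** Spend one step without evidence, choose any rational setting, and reset the age and registers to zero.
- **Measure.** Observe two bits and a sign $s$, all independent. The sign is fair under every hypothesis, and both bits are fair under hypothesis $0$. Under alternative $j$, only bit $j$ is biased. The biases are chosen so that the mean evidence under hypothesis $0$ is $p(q)+\zeta p'(q)$. Then update
$$W_j\leftarrow(1-4^{-j})W_j+s\chi_j,\qquad \chi_j=\mathbf 1\{\text{age}\ge2^{20j},\ |W_j|\le3\cdot2^j\},$$
and increase the age by one.

The reachable states are countable and satisfy $|W_j|\le4\cdot2^j$. Hence $|\zeta|\le1/8$ and both divergences lie in $[2,5]$, which gives (A1).

**Theorem 8.** *This model satisfies (A1)–(A3) under hypothesis $0$. For every positive $\theta$ with $5/9<\theta_1/\theta_2<9/5$,*
$$\liminf_{b\to\infty}\frac{\mathcal E(b\theta)}{(\log b)^3}>0 .$$

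All registers respond to the same sign, so their effects add in amplitude. Each register is too weak to be exploited for more than a bounded gain, which preserves (A2). Appendix E gives the proof.

A simpler model shows why critical rank does not extend to infinite systems. Use one state and two-bit experiments with means $p(q)$, for rational $q\in[-1,1]$. At $\theta=\mathbf 1$, only $q=0$ has zero slack. The critical rank is zero and the missing contrast is noisy. Yet the optimal multiplier is unique, so the excess is $o(\sqrt b)$.

### 6.2 Fixed-confidence consequence

Fix positive exponents $\theta_{ij}$ for $i\ne j$, and write $\theta_i=(\theta_{ij})_{j\ne i}$. A test is *admissible at level $b$* if it stops almost surely under every hypothesis and $\mathbb P_j(\text{declare }i)\le e^{-b\theta_{ij}}$ for all $i\ne j$. Let $V_i$ be the certification value under $i$, and let $z_0$ be the initial state.

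**Corollary 9.** *If (A1)–(A3) hold under $i$, every admissible test satisfies*
$$\mathbb E_i\tau\ge V_i(b\theta_i,z_0)-O(1).$$
*If they hold under every hypothesis, then for each $b$ one admissible test satisfies, for all $i$ simultaneously,*
$$\mathbb E_i\tau\le\sup_zV_i(b\theta_i,z)+O(\log b).$$

In the second case, for almost every matrix of exponents, one test is within $(\log b)^{3+o(1)}$ of $b\Phi_i(\theta_i)$ under every hypothesis. The usual $\delta$-correct problem lies between the levels $\log(1/\delta)$ and $\log(r/\delta)$, with all exponents equal to one.

**Discussion.** For bounded-span systems, square-root excess requires a kink, and any polynomial excess is confined to a null set of directions. Theorems 6 and 8 determine the worst almost-everywhere power of $\log b$. They leave a factor $(\log\log b)^5$ between the bounds.

Particular models can do better, as the $O(\log b)$ bound for full-rank finite graphs shows. We do not classify the rates on the exceptional set. Our policies use finite-horizon dynamic programming and are not claimed to be computationally efficient.

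## A Proofs for Sections 2 and 3

### A.1 Proof of Proposition 1

In case 1, let $D$ bound the expected travel time. From $z$, travel to $z'$ and then act optimally. Travel has nonnegative expected reward, and each lost step reduces the value by at most $L|\lambda|_1$. So $K=LD$ works.

Case 2 uses a mixture argument of the kind due to Platzman (1980). Each action moves the hidden state and then emits a symbol. Let $\eta\in(0,1)$ be a lower bound on the transition probabilities. Every possible symbol has predictive probability at least $\eta$ times the least positive emission probability. This gives (A1).

For any hidden-state laws $\mu,\mu'$ and any of the transition matrices $P$, we have $\mu P\ge\eta\,\mu'P$. Changing the initial law therefore changes the likelihood of any future string by a factor at most $1/\eta$.

Take $|\lambda|_1=1$. Let $F_n$ be the value of $\lambda\cdot S_n$ computed with all filters started at the uniform law. It differs from the true value by at most $2\log(1/\eta)$. It thus suffices to bound the oscillation in $\mu$ of $w_n(\mu)=\sup_\pi\mathbb E^\pi_\mu F_n$.

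For a deterministic policy, let $P$ be the true transition matrix of its first action. Write $\mu P=\eta\,\mu'P+(1-\eta)\mu''$, where $\mu''$ is a probability vector. The first component contributes at most $\eta w_n(\mu')$. In the second component, condition on the first symbol. The conditional mean of $F_n$ is at most $\sup w_{n-1}+C\le\sup w_n+C'$, with constants depending only on the model. Hence
$$\sup w_n\le\eta\inf w_n+(1-\eta)\sup w_n+C',$$
which proves (A2). ∎

### A.2 Proof of Lemma 2

The sequence $\sup_zv_n$ is subadditive, and $\inf_zv_n$ is superadditive. By (A2) they have the same rate $\alpha$, and $\inf_zv_n\le n\alpha\le\sup_zv_n$. Thus $|v_n-n\alpha|\le K|\lambda|_1$. Monotonicity and sublinearity pass from $v_n$ to $\alpha$. The bounds on $\alpha$ follow from (A1) and (A3). By Fatou's lemma, $h=\liminf_n(v_n-n\alpha)$ is a potential.

The process $\lambda\cdot S_t+v_{m-t}(\lambda,Z_t)$ is a supermartingale under every policy. Under the greedy policy, adding $t/m$ makes it a submartingale. Optional stopping gives (1).

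Suppose $\alpha(\lambda)=1$, and let $D_t$ be the cumulative slack of a potential $h$. Then
$$\lambda\cdot S_t+h(Z_t)-h(Z_0)-t+D_t \tag{7}$$
is a martingale with bounded increments. If $T=T_x$ has finite mean, we obtain the accounting identity of Anonymous (2026) in the form
$$\mathbb ET-\lambda\cdot x=\mathbb E[\lambda\cdot(S_T-x)]+\mathbb ED_T+O(1). \tag{8}$$
Both expectations on the right are nonnegative. This proves the lower bound in (2).

For the upper bound, cycle through the $\mathbf e_j$-greedy policies with a large fixed horizon. By (1) and (A3), each round has conditional mean at least one in every coordinate. Azuma's inequality gives $V(x,z)\le C(1+|x_+|)$. Finally $|x_+|\le C\Phi(x)$, because $\mathbf e_j/L\in\Lambda$. ∎

### A.3 The support function and the dual gap

The function $\lambda\mapsto\alpha(\lambda_+)$ is sublinear on $\mathbb R^r$. It is therefore the support function of $\{d\ge0:\Phi(d)\le1\}$, a subset of $[0,L]^r$. Take a maximizer for $\lambda_+$ and lower to $-L$ the coordinates where $\lambda_j<0$. The resulting point of $\mathcal K$ attains the extended $\alpha(\lambda)$, and no point of $\mathcal K$ exceeds it.

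Now take $f=\Phi$, and choose $\rho$ so that $\theta+y>0$ for $\theta\in U$ and $|y|\le\rho$. Let $u\perp\theta$. Since $(\theta+y)/\Phi(\theta+y)\in\mathcal K$,
$$(\lambda^\star+u)\cdot(\theta+y)\le(1+g(u))\,\Phi(\theta+y).$$
This rearranges to $u\cdot y-R_\theta(y)\le g(u)\Phi(\theta+y)$, so $G_\theta\le Cg$.

Conversely, take $d\in\mathcal K$ and $y=cd$ with $c=\rho/(L\sqrt r)$. Sublinearity gives $R_\theta(y)\le c(1-\lambda^\star\cdot d)$. Maximizing over $d$ yields $G_\theta\ge cg$. ∎

## B Proof of Proposition 3

Rescale so that $\varepsilon=\rho=1$. Discard the null set on which $f$ is not differentiable.

**Step 1: symmetric neighborhoods.** Define the symmetric convex body
$$M(q)=\{y:|y|\le1,\ f(q+y)+f(q-y)-2f(q)\le1\}.$$
After subtracting an affine support at $q$, the function lies in $[0,1]$ on $q+M(q)$. If $q'\in q+M(q)/2$, its second difference at $q'$ is therefore at most $2$ on $M(q)/2$. Convexity gives $M(q)/4\subset M(q')$. Applying this in both directions,
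$$q'\in q+M(q)/8\quad\Longrightarrow\quad M(q)/4\subset M(q')\subset4M(q).$$

Put $\delta=1/(102r)$, and let $\Omega'$ be the closed unit neighborhood of $\Omega$. Choose a maximal family of points $q_k\in\Omega'$ for which the sets $q_k+\delta M(q_k)$ are disjoint. The family is finite, since local Lipschitz continuity puts a common ball inside all these $M(q_k)$. Disjointness gives
$$\sum_k\operatorname{vol}M(q_k)\le C. \tag{9}$$
For any $q\in\Omega'$, the set $q+\delta M(q)$ meets some $q_k+\delta M(q_k)$. For that $k$,
$$M(q)/16\subset M(q_k)\subset16M(q),\qquad q_k\in q+17\delta M(q). \tag{10}$$
Fix a subgradient $p_k$ of $f$ at each $q_k$.

**Step 2: assigning a point to a neighborhood.** For $\theta\in\Omega$, put $\varphi(x)=R_\theta(x-\theta)\ge0$ and
$$\Sigma=\{x:|x-\theta|\le1,\ \varphi(x)\le1\}.$$
John's theorem gives a point $q$ and a centered ellipsoid $E$ with $q+E\subset\Sigma\subset q+rE$. We claim that
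$$E/2\subset M(q)\subset3rE .$$
The first inclusion holds because the second difference at $q$ is at most $2$ on $E$. For the second, let $y\in M(q)$. Then $\varphi(q\pm y)\le3$ and $|q\pm y-\theta|\le2$. Both points $\theta+(q\pm y-\theta)/3$ therefore lie in $\Sigma$. Their difference $2y/3$ lies in $2rE$, proving the claim.

Assign $\theta$ to an index $k$ satisfying (10) for this $q$, and write $M=M(q_k)$. Then
$$E/32\subset M\subset48rE,\qquad q_k\in q+E/2 .$$
Consequently $\Sigma-\Sigma\subset64rM$ and $q_k+M/(96r)\subset\Sigma$. The vector $p_k-\nabla f(\theta)$ is a subgradient of $\varphi$ at $q_k$, and $0\le\varphi\le1$ on $\Sigma$. Hence $|(p_k-\nabla f(\theta))\cdot y|\le96r$ for $y\in M$.

Make a linear change of coordinates, depending only on $k$, so that $M$ lies between the balls of radii $1$ and $\sqrt r$. Transform gradients and $u$ by the dual map. In the rest of the proof, norms refer to these coordinates. There is $B=B(r)\ge1$ such that every $\theta$ assigned to $k$ satisfies
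$$|\theta-q_k|\le B,\qquad|\nabla f(\theta)-p_k|\le B,\qquad |y|\le B\ \text{ for }y\in\Sigma-\theta. \tag{11}$$

**Step 3: a maximal inequality.** With $f^*$ the convex conjugate, define
$$f_k(x)=\max\{p\cdot x-f^*(p):|p-p_k|\le2B\}.$$
After subtracting a linear function, $f_k$ is $2B$-Lipschitz. Its Laplacian $\mu$ is thus a nonnegative measure of mass at most $C$ on the ball of radius $B+2$ about $q_k$. Restrict $\mu$ to this ball.

By (11), $f_k(\theta)=f(\theta)$ and $\nabla f(\theta)\in\partial f_k(\theta)$. So
$$\psi(y)=f_k(\theta+y)-f(\theta)-\nabla f(\theta)\cdot y$$
is nonnegative and convex. For $a\le2$, its mean on the sphere of radius $a$ is a constant times $\int_0^a\mu(\text{ball}(\theta,s))s^{1-r}\,ds$. This is at most $Ca^2$ times the Hardy–Littlewood maximal function of $\mu$ at $\theta$. The maximum of a nonnegative convex function on a ball is at most $2^r$ times its mean on the doubled ball.

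The weak maximal inequality now shows that, for $H\ge1$,
$$\psi(y)\le H|y|^2\qquad(|y|\le1) \tag{12}$$
outside a set of $\theta$ whose measure in the original coordinates is at most $C\operatorname{vol}(M)/H$. By (9), the union of these sets over $k$ has measure at most $C/H$.

**Step 4: conclusion.** Suppose (12) holds, and let $0<|y|\le1/(5H)$. Any subgradient $p'$ of $\psi$ at $y$ satisfies $|p'||y|\le\max_{|y'|\le2|y|}\psi(y')\le4H|y|^2$, so $|p'|<1$. A maximizer defining $f_k(\theta+y)$ is therefore interior to its constraint ball. By concavity it is an unconstrained maximizer, and $f_k(\theta+y)=f(\theta+y)$. Thus
$$R_\theta(y)\le H|y|^2\qquad(|y|\le1/(5H)).$$
These $y$ lie in $M$, so they are admissible in the definition of $G_\theta$.

Take $A=25B^2H$. Smaller values of $A$ are covered by enlarging $C$. Suppose $G_\theta(u)\le\varepsilon':=1/(At^2)$. Testing $G_\theta$ on the vector of length $\sqrt{\varepsilon'/H}$ in the direction of $u$ gives $|u|\le2\sqrt{H\varepsilon'}$. Hence $|tu|\le1/B$, and by (11), $tu\cdot y\le1$ on $\Sigma-\theta$.

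Any other admissible $y$ has $R_\theta(y)>1$. Then $y/R_\theta(y)\in\Sigma-\theta$, so $tu\cdot y\le R_\theta(y)$. Therefore $G_\theta(tu)\le1$. ∎

## C Proof of Theorem 5

### C.1 A centered block

For $s>0$, let $N(x,s)=\{\lambda\in\Lambda:\lambda\cdot x\ge\Phi(x)-s\}$.

**Lemma 10.** *There are constants $c,C$ with the following property. Let $n=\Phi(x)$, and suppose*
$$C\big(1+\sqrt{n\operatorname{diam}N(x,s)}\big)\le s\le cn .$$
*From any state there are a policy and a stopping time $\tau$ such that $x'=x-S_\tau$ satisfies*
$$\mathbb E[\tau+\Phi(x')]\le n+3s,\qquad\mathbb E\Phi(x')\le(1-c)n,$$
$$n/2\le\Phi(x')\le2n,\qquad\operatorname{diam}N(x',s)\le2\operatorname{diam}N(x,s).$$

*Proof.* Write $N=N(x,s)$, let $\bar\lambda$ be its centroid, and put $\|y\|=\max_{\lambda,\lambda'\in N}(\lambda-\lambda')\cdot y$. Since $n-s\le\bar\lambda\cdot x\le\alpha(\bar\lambda)n$, we have $\alpha(\bar\lambda)\ge1-s/n$.

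Run the $\bar\lambda$-greedy policy with horizon $m=\lfloor c_0n\rfloor$, where $c_0$ is small. Stop at $m$ or at the first time $\|S_t\|\ge s/4$, whichever comes first. Bounded increments give $\|S_\tau\|\le s/2$ and $|\Phi(x')-n|\le n/2$.

Let $\lambda_x$ be optimal at $x$. For $\lambda\in\Lambda$, write $a=n-\lambda\cdot x$. Contracting $\lambda$ toward $\lambda_x$ until it enters $N$ gives $|(\lambda-\lambda_x)\cdot S_\tau|\le\max(s,a)/2$. Thus
$$\lambda\cdot x'\le\lambda_x\cdot x'-a+\max(s,a)/2 .$$
This has two consequences. First, $N(x',s)\subset N(x,2s)$, and the latter has diameter at most $2\operatorname{diam}N$. Second, $\Phi(x')\le n-\bar\lambda\cdot S_\tau+s$. By (1), $\mathbb E[\tau-\bar\lambda\cdot S_\tau]\le ms/n+C\le2s$. This proves the bound on $\mathbb E[\tau+\Phi(x')]$.

It remains to prove $\mathbb P(\tau=m)\ge1/2$, since then $\mathbb E\Phi(x')\le n+3s-m/2\le(1-c)n$.

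Take a simplex of maximal volume in $N$, with vertices $\lambda_0,\dots,\lambda_r$. Every point of $N$ has barycentric coordinates in $[-1,1]$. By Minkowski's centroid inequality, the points $\bar\lambda-(\lambda_k-\bar\lambda)/r$ also lie in $N$. Let $F$ consist of these points and the vertices. Then
$$\|y\|\le2r(r+1)\max_{\lambda\in F}(\lambda-\bar\lambda)\cdot y .$$
For $\lambda\in F$, put $Y_t=(\lambda-\bar\lambda)\cdot S_t-ts/n$, with the greedy policy continued to time $m$. If $c_0$ is small, early stopping forces $\max_{t\le m}Y_t\ge s/(16r(r+1))$ for some $\lambda\in F$.

Subtracting the two inequalities in (1) shows that the conditional expected gain of $Y$ between stopping times is at most $C$. Its Snell envelope is therefore a supermartingale lying between $Y$ and $Y+C$. The increments of $Y$ are bounded by $\beta=C\operatorname{diam}N+s/n$. Sampled every $\lceil1/\beta\rceil$ steps, the envelope has at most $\beta m$ increments, each bounded by $C$. Between samples, $Y$ moves by at most $C$. Doob's inequality for the martingale part gives
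$$\mathbb E\max_{t\le m}Y_t\le C(1+\sqrt{\beta m})\le C\big(1+\sqrt{n\operatorname{diam}N}+\sqrt s\big).$$
Markov's inequality and a union bound over $F$ finish the proof, once the constant in the hypothesis is large. ∎

### C.2 Parts (a) and (b)

The lower bound in (a) is (2). For the upper bound, apply Lemma 10 repeatedly with $s=C\sqrt n$ until $n$ falls below a large constant. Then finish using (2). Each block contracts the conditional mean of $\sqrt n$ by a factor $\sqrt{1-c}$. The expected losses $3s$ therefore sum to at most $C\sqrt{\Phi(x)}$.

For (b), fix an integer $J$ and $\varepsilon>0$, and put $s=\varepsilon\sqrt b$. Uniqueness of the multiplier and compactness of $\Lambda$ give
$$\operatorname{diam}N(b\theta,s)=\operatorname{diam}N(\theta,s/b)\to0 .$$
During $J$ blocks, $n$ changes by a factor at most $2^J$, and the diameter grows by a factor at most $2^J$. For large $b$, Lemma 10 thus applies $J$ times with this same $s$. Using (a) for the remainder gives
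$$\mathcal E(b\theta)\le3J\varepsilon\sqrt b+C(1-c)^{J/2}\sqrt b+C .$$
Divide by $\sqrt b$. Let $b\to\infty$, then $\varepsilon\to0$, then $J\to\infty$.

### C.3 Part (c)

Here constants may also depend on the potentials and on (6). Consider a policy with $e=\mathbb ET-b\Phi(\theta)\le\sqrt b$, where $T=T_{b\theta}$. Let $M$ be the difference of the martingales (7) for $\lambda$ and $\lambda'$. Its conditional variances are $\nu$.

Since $(\lambda-\lambda')\cdot\theta=0$, the two identities (8) give
$$\mathbb E|M_T|\le2e+C,\qquad\mathbb E(D_T+D'_T)\le2e+C .$$
By (A1), $T\ge t_0:=\lfloor b\min_j\theta_j/L\rfloor$. Condition (6) now gives $\mathbb EM_{t_0}^2\ge cb$ for large $b$. Bounded increments give $\mathbb EM_{t_0}^4\le Cb^2$. By Jensen's and Hölder's inequalities,
$$\mathbb E|M_T|\ge\mathbb E|M_{t_0}|\ge\frac{(\mathbb EM_{t_0}^2)^{3/2}}{(\mathbb EM_{t_0}^4)^{1/2}}\ge c\sqrt b .$$
Hence $e\ge c\sqrt b$ for large $b$. ∎

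## D Proof of the Almost-Everywhere Law

In this appendix $S$ and $X$ denote credited evidence.

### D.1 Proof of Proposition 4

Put $\varepsilon=C_1/m$. For a time interval $I\subset[0,m]$, let $\mu_I$ be the conditional mean, given the history at the start of $I$, of the increment of $w\cdot S$ over $I$. Let $\ell_0$ be the largest power of two with $4\sigma\varepsilon\ell_0\le1$. The hypothesis on $m$ gives $\ell_0\ge1$.

Let $\ell=2^k\le\ell_0$ and $t=(A_k\ell\varepsilon)^{-1/2}\ge2$. By (3), $g(tu)$ and $g(\pm tw)$ are at most $C_0/\ell$. Convexity gives
$$g(u\pm tw/2)\le\tfrac12g(2u)+\tfrac12g(\pm tw)\le C_0/\ell .$$
In particular, the multipliers $\lambda^\star+u\pm tw/2$ have bounded norm. Apply the upper bound in (1) to them and the lower bound to $\lambda^\star+u$, over an interval $I$ of length $\ell$. Subtracting gives $t|\mu_I|\le C$.

For $\ell>\ell_0$, split $I$ into pieces of length $\ell_0$. This gives $|\mu_I|\le C\ell/\ell_0\le C\sigma\varepsilon\ell$. In all cases,
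$$|\mu_I|\le\beta_\ell:=C\Big(\sqrt{A_k\ell/m}+\sigma\ell/m\Big),\qquad |I|=\ell=2^k\le m .$$
The norm bound for $k=0$ gives $|w|\le C\sqrt{A_0/m}$. We may therefore also assume $|w\cdot X_t|\le\beta_1$.

Let $P_\ell$ be the sum of $\mu_I$ over the dyadic intervals of length $\ell$. Then
$$w\cdot S_m=(w\cdot S_m-P_1)+\sum_{\ell=2^k<m}(P_\ell-P_{2\ell})+P_m .$$
The first term is a sum of $m$ martingale differences bounded by $2\beta_1$. Grouped over intervals of length $2\ell$, the term $P_\ell-P_{2\ell}$ is a sum of $m/(2\ell)$ martingale differences bounded by $2\beta_\ell+\beta_{2\ell}$. Azuma's inequality and the triangle inequality give
$$\|w\cdot S_m\|_{\psi_2}\le C\sum_{\ell=2^k\le m}\beta_\ell\sqrt{m/\ell}\le C\sum_{2^k\le m}\Big(\sqrt{A_k}+\sigma\sqrt{2^k/m}\Big)\le C\sigma .\qquad∎$$

### D.2 A restoring block

Let $B$ bound both error terms in (1) over all $\lambda$ with $\alpha(\lambda)\le2$. Set $C_1=6B+1$. For $m\in2^{\mathbb Z}$, define
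$$N_m=\{u\in\theta^\perp:g(u)\le C_1/m\}.$$
Choose a centered ellipsoid $E_m\subset\theta^\perp$ with $\operatorname{conv}(\pm N_m)\subset E_m\subset\sqrt r\operatorname{conv}(\pm N_m)$. Put $\|x\|_m=\max_{u\in E_m}u\cdot x$. This is a Euclidean norm modulo $\theta$. Convexity and Lipschitz continuity of $g$ give, respectively,
$$\|x\|_{m'}\le\sqrt r\,\frac m{m'}\|x\|_m\quad(m'\le m),\qquad \operatorname{dist}(x,\mathbb R\theta)\le Cm\|x\|_m. \tag{13}$$

**Lemma 11.** *Let $m$ be a power of two with $4C_1\sigma\le m\le b$, and let $\beta=c/\sigma^2$ with $c$ small. For every $x\in\mathbb R^r$ and every state, there is an $m$-step policy whose displacement $y$ satisfies*
$$\mathbb E[m-\lambda^\star\cdot y]\le C,\qquad\big\|\,\|y\|_m\big\|_{\psi_2}\le C\sigma,$$
$$\mathbb Ee^{\beta\|x+y\|_m}\le(1-\beta/4)e^{\beta\|x\|_m}+C .$$

*Proof.* Choose $\omega$ on the boundary of $E_m$ with $\omega\cdot x=\|x\|_m$. Choose $u=-a\omega$ with $a>0$ and $g(u)=C_1/m$. Then $a\le1$. Consider two policies with horizon $m$.

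Under the $(\lambda^\star+u)$-greedy policy, (1) gives $\mathbb E(\lambda^\star+u)\cdot y\ge m+C_1-B$ and $\mathbb E\lambda^\star\cdot y\le m+B$. Hence
$$\varpi:=\mathbb E[u\cdot y]\ge4B+1,\qquad\mathbb E[m-\lambda^\star\cdot y]\le\varpi .$$

Under the $(\lambda^\star+u/2)$-greedy policy, $\mathbb E(\lambda^\star+u/2)\cdot y\ge m-B$. Comparing with the upper bounds for $\lambda^\star$ and $\lambda^\star+u$ gives
$$\mathbb E[u\cdot y]\ge-4B,\qquad\mathbb E[m-\lambda^\star\cdot y]\le C_1+3B .$$

Use the first policy with probability $(4B+1)/\varpi$, and the second otherwise. Then $\mathbb E[m-\lambda^\star\cdot y]\le C$ and $\mathbb E[u\cdot y]\ge1$. The latter implies $\mathbb E[\omega\cdot y]\le-1$.

Each semi-axis of $E_m$ lies in $\sqrt r\operatorname{conv}(\pm N_m)$. Proposition 4, applied to both policies, therefore gives the sub-Gaussian bound.

Let $Y=\|x+y\|_m-\|x\|_m$. Then $|Y|\le\|y\|_m$ and
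$$Y\le \omega\cdot y+\frac{\|y\|_m^2}{2\|x\|_m}.$$
If $\|x\|_m\ge C\sigma^2$, this gives $\mathbb EY\le-1/2$, and hence
$$\mathbb Ee^{\beta Y}\le1-\beta/2+C\beta^2\sigma^2\le1-\beta/4 .$$
Otherwise the sub-Gaussian bound gives $\mathbb Ee^{\beta\|x+y\|_m}\le C$. ∎

### D.3 Proof of Theorem 6(a)

Let $n=b\Phi(\theta)-\lambda^\star\cdot S$ be the remaining weighted evidence. Fix a small $c_0$ such that $n$ changes by at most $n/2$ in $c_0n$ steps, and such that $2c_0\Phi\le1$ on $U$.

**Epochs.** A *run* has an integer parameter $J$ and a parameter $\delta\le1/4$. At the start of each epoch, let $m$ be the largest element of $2^{\mathbb Z}$ not exceeding $c_0n/J$. The run maintains the invariant $\|S\|_m\le\delta J$ at these times.

The run *completes* if $n<C_2\sigma J$. We take $C_2$ large enough that otherwise Lemma 11 applies and gives $\mathbb E\lambda^\star\cdot y\ge m/2$. If the run has not completed, it executes an epoch of $J$ blocks from Lemma 11, each with $x$ equal to the current $S$.

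The run *fails*, and stops at once, in any of these cases:

- $\|S\|_m>2\delta J$ after some block;
- $\|S\|_m>\delta J/(2\sqrt r)$ at the end of the epoch;
- $n$ decreases by less than $Jm/4$ over the epoch.

A successful epoch multiplies $n$ by a factor in $[1/2,1-c_0/8]$. The next block length is $m$ or $m/2$, so (13) restores the invariant. Every run below starts with $n\le2b\Phi(\theta)$. It therefore has at most $C\log b\le C\sigma$ epochs and lasts at most $Cb$ steps.

To estimate failure, imagine an epoch continued through all $J$ blocks. After $j$ blocks, Lemma 11 gives
$$\mathbb Ee^{\beta\|S\|_m}\le e^{\beta(\delta J-j/4)}+C/\beta .$$
Markov's inequality controls the first two kinds of failure. Azuma's inequality bounds the third by $e^{-cJ}$. The conditional failure probability of an epoch is thus at most
$$CJ\sigma^2\exp(-c\delta J/\sigma^2). \tag{14}$$

At completion, the deficit $x=b\theta-S$ has $\lambda^\star\cdot x=n>0$. By (13), $\operatorname{dist}(x,\mathbb R\theta)\le CmJ\le Cn$. Hence $|x|\le C\sigma J$, and (2) finishes certification in expected time $C\sigma J$.

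**Two runs.** Begin with the parameters
$$\delta_1=\frac1{48\sqrt r},\qquad J_1=\lceil C_3\sigma^2\log\sigma\rceil .$$
For large $C_3$, (14) shows that this run fails with probability at most $C/\sigma$. Call a block of this run *large* if $\|y\|_m>\delta_1J_1$. Since $\sigma\ge\log_2b$, the probability of any large block is at most
$$C\sigma J_1\exp(-c\delta_1^2J_1^2/\sigma^2)\le b^{-1}.$$

Suppose the first run fails without a large block, in an epoch with block length $m_1$. Then $\|S\|_{m_1}\le3\delta_1J_1$. Start a second run with
$$\delta_2=1/4,\qquad J_2=\lceil\sigma\rceil J_1 .$$
During the failed epoch, $n$ was multiplied by a factor in $[1/2,3/2]$. The new block length $m_2$ therefore satisfies $1\le m_1/m_2\le4J_2/J_1$. By (13),
$$\|S\|_{m_2}\le12\sqrt r\,\delta_1J_2=J_2/4,$$
so the invariant holds. By (14), the second run fails with probability at most $b^{-1}$.

If neither run completes, finish using (2) at expected cost $Cb$. This event has probability at most $2/b$.

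**Accounting.** We have $n>0$ throughout the runs. Their total duration is therefore at most $b\Phi(\theta)+\sum_{\text{blocks}}(m-\lambda^\star\cdot y)$. Each summand has conditional mean at most $C$, and a run has at most $C\sigma J$ blocks. Adding the finishing costs gives
$$\mathcal E(b\theta)\le C\sigma J_1+\frac C\sigma\,\sigma J_2+C\le C\sigma^3\log\sigma .\qquad∎$$

### D.4 Proof of Theorem 6(b) and (c)

By (4), $\int_U\sqrt{A_k}\le C$. Apply Markov's inequality to the sum in (5) and a union bound to the maximum. This gives
$$\operatorname{vol}\{\theta\in U:\sigma(b,\theta)>s\}\le\frac{C\log b}{s}.$$
Taking $s=C(\log b)/\eta$ proves (b).

For (c), take $b_j=\exp(2^j)$ and $s_j=2^jj^{4/3}$. The exceptional measures are summable. The Borel–Cantelli lemma and monotonicity of $\sigma$ in $b$ give
$$\sigma(b,\theta)=O\big(\log b\,(\log\log b)^{4/3}\big)$$
for almost every $\theta\in U$. Apply (a), and cover the open orthant by countably many boxes. ∎

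### D.5 Proof of Corollary 7

The side channel adds $n\,\kappa\cdot\lambda$ to $v_n$, so the standing assumptions persist. Using the original $\alpha$, define
$$f(x)=\max\{\lambda\cdot x-\alpha(\lambda):\lambda\ge0,\ |\lambda|_1=1\}.$$
Let $\Phi,\mathcal K,g$ refer to the new model, with $\theta=\mathbf 1$. Put $x=-\kappa$ and $a=-f(x)\ge\gamma/r$. We have $f(x+t\mathbf 1)=f(x)+t$, and $\Phi(d)\le1$ if and only if $f(x+d)\le0$. Where $f$ is differentiable, $\lambda^\star=\nabla f(x)/a$.

Take $\rho=\gamma/(2r)$ and $u\perp\mathbf 1$. For $|y|\le\rho$, the vector $d=y-f(x+y)\mathbf 1$ is nonnegative and has $f(x+d)=0$, so it belongs to $\mathcal K$. The inequality $(\lambda^\star+u)\cdot d\le1+g(u)$ then gives $G_x(au)\le ag(u)$.

Conversely, for $d\in\mathcal K$ take $y=c(d-a\mathbf 1)$ with $c$ small. Convexity gives $f(x+y)\le f(x)$, so $R_x(y)\le ca(1-\lambda^\star\cdot d)$. Hence $G_x(au)\ge ca\,g(u)$.

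Apply Proposition 3 and the argument of D.4 to the fixed function $f$. For almost every $\kappa$, we obtain (3) with $\sigma=O(\log b\,(\log\log b)^{4/3})$, where constants may depend on the channel. The proof of Theorem 6(a) then applies. ∎

## E Proof of Theorem 8

### E.1 The first-order problem

For $u\in[-1,1]$, put $\lambda_u=(\frac{1+u}2,\frac{1-u}2)$ and $a_u=4+u^2/2$. A measurement has $\lambda_u$-weighted mean
$$a_u-\tfrac12(u-q)^2+(u-q)\zeta .$$
Over a stretch of consecutive measurements, the register recursion gives
$$\sum4^{-j}W_j=\sum s\chi_j-\big(W_j(\text{end})-W_j(\text{start})\big). \tag{15}$$

Write $\delta=|u-q|$ and suppose $\delta>0$. Registers with $2^{-j}\le\delta$ contribute at most $\delta^2/4$ per step to $(u-q)\zeta$. By (15), the others contribute a martingale and an endpoint term of size at most
$$\frac\delta{32}\sum_{2^j<1/\delta}8\cdot2^j\le\frac12$$
per stretch. Each retuning loses $a_u\ge4$.

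For a bounded stopping time $\tau$, let $N$ count the retunings up to $\tau$. Let $Q$ be the sum of $(q-u)^2$ over the measurements up to $\tau$. From any state,
$$\mathbb E[a_u\tau-\lambda_u\cdot S_\tau]\ge\mathbb E[Q/4+3N]-1/2. \tag{16}$$

Conversely, retune once to a setting arbitrarily close to $u$ and then keep measuring. Symmetry of the signs gives $\mathbb E\zeta=0$. Therefore
$$(n-1)a_u\le v_n(\lambda_u,z)\le na_u+1/2 .$$
This proves (A2) and (A3), with $\alpha(\lambda_u)=a_u$.

The directions in the theorem are the positive multiples of $p(u)$ with $|u|<1$. Fix $\theta=p(u)$. Constants may now depend on $u$. Since $\lambda_v\cdot\theta=a_v-(v-u)^2/2$, we have $\Phi(\theta)=1$ and $\lambda^\star=\lambda_u/a_u$.

Put $w=(\theta_2,-\theta_1)/2$. For small $\xi$, the vector $\lambda^\star-\xi w$ is a positive multiple of some $\lambda_v$ with $|v-u|\le C|\xi|$. Its inner product with $\theta$ is one. This gives the first of the following estimates, and the other two are direct computations:
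$$\alpha(\lambda^\star-\xi w)\le1+C\xi^2,\qquad|w\cdot p(q)|\le C|q-u|,\qquad 2\le w\cdot p'(q)\le5. \tag{17}$$

### E.2 A random multiplier

Let $b$ be large. Consider any policy with $e=\mathbb ET-b\le(\log b)^3$, where $T=T_{b\theta}$. Put $t_0=\lfloor b-b^{2/3}\rfloor$ and $\tau=T\wedge t_0$. Azuma's maximal inequality for (7) gives $\mathbb P(T\le t_0)\le e^{-cb^{1/3}}$. Hence $\mathbb E(T-\tau)\le2b^{2/3}$.

By (15), for $t\le\tau$,
$$w\cdot S_t=\sum_{k\le t}y_k+M_t+M'_t+B_t .$$
On a measurement,
$$y_k=w\cdot p(q),\qquad\Delta M_k=\frac{w\cdot p'(q)}{32}\,s\sum_j\chi_j ,$$
and both vanish on a retuning. The martingale $M'$ collects the centered evidence from the two bits, and is orthogonal to $M$. The term $B$ collects the endpoint terms. Only registers with $2^j\le b^{1/20}$ are in use, so
$$|\Delta M_k|\le C\log b,\qquad|B_\tau|\le C(N+1)b^{1/20}.$$

Fix a small constant $\eta>0$, and put $\bar\xi=b^{-1/3}(\log b)^{5/4}$. Define
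$$\xi_t=\eta\sum_{k\le t\wedge\tau'}\frac{\Delta M_k}{b-k},\qquad H=\mathbb E\sum_{k\le\tau'}\frac{(\Delta M_k)^2}{b-k},$$
where $\tau'$ is the minimum of $\tau$ and the first time $|\xi_t|\ge\bar\xi$. Then $|\xi_t|\le2\bar\xi$ and $\mathbb E\xi_\tau^2\le Cb^{-2/3}(\log b)^2=o(\bar\xi^2)$. It follows that $\mathbb P(\tau'=t_0)=1-o(1)$, uniformly over the policies considered.

Apply (2) from time $\tau$, with the multiplier $\lambda=\lambda^\star-\xi_\tau w$:
$$\alpha(\lambda)\,\mathbb E[T-\tau\mid\mathcal F_\tau]\ge\lambda\cdot(b\theta-S_\tau)-C .$$
Use (17) and $\lambda\cdot\theta=1$, and take expectations. This gives
$$e\ge\mathbb E[\tau-\lambda^\star\cdot S_\tau]+\mathbb E[\xi_\tau\,w\cdot S_\tau]-C(\log b)^{5/2}. \tag{18}$$

We evaluate the second expectation term by term. First,
$$\mathbb E[\xi_\tau M_\tau]=\eta H,\qquad\mathbb E[\xi_\tau M'_\tau]=0,\qquad|\mathbb E[\xi_\tau B_\tau]|\le o(1)(\mathbb EN+1).$$
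Next, $y_k$ is predictable and $\sum_{k\le t_0}\mathbb E\xi_{k-1}^2\le\eta^2H$. By (17) and Young's inequality,
$$\mathbb E\Big[\xi_\tau\sum_{k\le\tau}y_k\Big]=\mathbb E\sum_{k\le\tau}\xi_{k-1}y_k\ge-\frac{\mathbb EQ}{4a_u}-C\eta^2H .$$
Substitute these bounds and (16) into (18). For small $\eta$,
$$e\ge c\,\mathbb EN+\tfrac12\eta H-C(\log b)^{5/2}. \tag{19}$$
In particular, $\mathbb EN\le C(\log b)^3$.

### E.3 The variance cannot be avoided

We show that $H\ge c(\log b)^3$. Let $\ell=\lceil\sqrt b\rceil$ and $j_0=\lfloor(\log_2b)/50\rfloor$. Extend the policy arbitrarily past $T$, and draw a sign at every step, whether or not it is used.

Fix $k\in(\ell,t_0]$. Consider a comparison process that starts from the actual state at time $k-\ell$ and measures at each of the next $\ell$ steps, using the same signs. At each step its second moments obey
$$\mathbb EW_j^2(\text{new})\le(1-4^{-j})\,\mathbb EW_j^2(\text{old})+1 .$$
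Just before step $k$, for every $j\le j_0$, we therefore have $\mathbb EW_j^2\le2\cdot4^j$, and the age exceeds $2^{20j}$. Chebyshev's inequality gives $\mathbb P(\chi_j=0)\le2/9$. By Markov's inequality, $\sum_j\chi_j\ge j_0/2$ with probability at least $5/9$.

The actual process agrees with the comparison unless it retunes during these $\ell$ steps. Let $r_k$ be the probability of such a retuning at or before time $\tau$. Then
$$\mathbb E\big[(\Delta M_k)^2\,\mathbf 1\{k\le\tau'\}\big]\ge cj_0^2\big(5/9-o(1)-r_k\big).$$
Finally,
$$\sum_{\ell<k\le t_0}\frac{r_k}{b-k}\le\frac{\ell\,\mathbb EN}{b^{2/3}}=o(1),\qquad\sum_{\ell<k\le t_0}\frac1{b-k}\sim\frac13\log b .$$
Thus $H\ge c(\log b)^3$, and (19) proves the theorem. ∎

## F Fixed-Confidence Translation

The argument is a standard change of measure. Peng & Cheng (2026, Section 2) give a version for finite menus. Write $S^{ij}$ for the log-likelihood ratio of $i$ against $j$. Ville's inequality gives $\mathbb E_i\sup_t(-S_t^{ij})\le1$.

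**Lower bound.** Take an admissible test, and let $F$ be the event that it declares $i$. Using $a_+\le e^a$ on $F$,
$$\mathbb E_i(b\theta_{ij}-S^{ij}_\tau)_+\le e^{b\theta_{ij}}\mathbb P_j(F)+b\theta_{ij}\mathbb P_i(F^c)+1=O(1).$$
By (2), the test can be continued to a certificate for $b\theta_i$ at expected extra cost $O(1)$.

**Upper bound.** Stop as soon as some $i$ satisfies $S^{ij}\ge b\theta_{ij}$ for every $j\ne i$, and declare that $i$. Change of measure gives the required error bounds under any sampling policy.

Define *exploration* by cycling through the fixed-length greedy blocks of Appendix A.2 for all ordered pairs $(i,j)$. Under every true $i$, each round increases each $S^{ij}$ by at least one in conditional mean. Sample in three phases:

1. Explore for $C\log b$ steps, and let $\hat\imath$ maximize the likelihood.
2. From the current state, follow a policy within one step of optimal for collecting fresh evidence $b\theta_{\hat\imath}$ under $\hat\imath$. Do so for at most $\lceil b^2\rceil$ steps.
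3. Explore until the test stops.

The last phase ensures termination under every hypothesis. Under $i$, Azuma's inequality gives $\mathbb P_i(\hat\imath\ne i)\le b^{-2}$ for large $C$. On that event the conditional expected cost is $O(b^2)$, so it contributes $O(1)$.

If $\hat\imath=i$, all $S^{ij}$ are nonnegative when the second phase starts. That phase costs at most $\sup_zV_i(b\theta_i,z)+1$ in expectation. By (2) and Markov's inequality, it reaches its cap with probability $O(1/b)$. The deficit is then at most $O(b)+\sum_j\sup_t(-S_t^{ij})$. The third phase therefore adds $O(1)$ in expectation. This proves Corollary 9. ∎
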